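# Polynomial Transfer of Entropic Optimal Transport Plans with Unknown Latent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

At small regularization $\varepsilon$, the entropic optimal transport plan for new marginals can lie where a reference plan with the same cost has mass $e^{-\Theta(1/\varepsilon)}$. We ask when samples of the reference plan still determine the new plan if the cost is unknown. We study costs $\Phi(x)\cdot\Psi(y)$ on a cube, where the smooth feature maps are unknown and their derivatives of order at most $\ell$ uniformly span the feature space. Quadratic costs in unknown nonlinear coordinates have $\ell=1$.

For reference marginals with densities bounded above and below, we prove that any model of this form that fits the reference plan transfers to all marginals with bounded densities. The error is amplified only polynomially in $1/\varepsilon$. If the cost is twisted and the reference has conditional variances $O(\varepsilon)$, the squared Hellinger error is amplified by $O(\varepsilon^{-2\ell})$.

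Under these conditions, in fixed dimension $d\ge2$, that power is optimal, and for Gevrey-smooth costs the minimax number of reference pairs is $\varepsilon^{-\max\{2\ell,\ \ell+d/4\}}$ up to logarithms. Without the feature structure, it is $\exp\Theta(\log^2(1/\varepsilon))$ for analytic costs and $\exp\Theta(1/\varepsilon)$ for Gevrey costs.

## 1 Introduction

Entropic optimal transport (EOT) turns a cost function into a rule for pairing any two distributions. In matching markets, cell biology and domain translation the cost is rarely known, but one can often observe pairs that it has produced. Debouchage, Wang, Ren and Buet-Golfouse [1] proposed to use samples of such a reference plan $\pi'$ to generate the plan $\pi^\star$ that the same cost induces between new marginals. They express $\pi^\star$ as a separable tilt of $\pi'$ and compute the tilt along a path, refitting a generative model at each step. The purpose of refitting is to reach pairs that the reference data do not contain.

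Whether those pairs can be reached is a statistical question, and [1] leaves it open. A reference plan typically occupies a tube of width $\sqrt\varepsilon$ around the graph of a map. Changing the marginals can move the tube by a distance of order one, into a region of reference mass $e^{-\Theta(1/\varepsilon)}$. A sample of polynomial size never visits that region, even when all four marginals have bounded densities.

We show that this gap can be crossed at polynomial expense for a natural model of a latent cost: an inner product of two unknown encoders. The encoders need not be analytic or belong to a parametric family. The fluctuations of the reference pairs across the tube determine them up to an affine map, and therefore determine the cost far from the tube.

**Contributions.** The first three results assume reference marginals with densities bounded above and below on a cube, and target marginals with bounded densities.

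- **Transfer inequality.** For feature costs of order $\ell$, the error on the target is at most a power of $1/\varepsilon$ times the error on the reference, however the model was fitted. For twisted costs and references with conditional variances $O(\varepsilon)$, the power is $2\ell$, which is optimal when $d\ge2$ (Theorem 5.2).
- **Minimax sample size.** In the latter setting, for Gevrey costs, we determine the number of reference pairs up to logarithms. The estimator never models the reference marginals (Theorems 5.3 and 5.4).
- **The role of structure.** In the same setting without features, analytic costs need quasi-polynomially many pairs and Gevrey costs need exponentially many. The upper and lower bounds match on the logarithmic scale (Theorem 5.4).
- **High dimension.** For log-Lipschitz reference marginals satisfying a Poincaré inequality, and targets with bounded marginal density ratios, a weaker inequality holds with constants polynomial in the dimension (Theorem 5.5).

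## 2 Related Work

**Transfer by tilting.** The problem and the tilting flow are due to [1]. That paper and its revised version control discretization and learning errors, with constants that are at least exponential in a quantity of order $1/\varepsilon$. Fitting an estimated joint law to new marginals is also studied under the name of raking [2]. Reweighting observed pairs is subject to the exponential sample size of importance sampling [3]. **We know of no earlier transfer guarantee that is polynomial in $1/\varepsilon$ for a nonparametric unknown cost.**

**Inverse optimal transport.** Statistical results for cost recovery usually take the cost to be linear in known features [4, 5]. Peyré, Poon and Tron [6] identify a bilinear cost $x^\top Ay$ from one unregularized plan. They also show that a cost perturbation moves a smooth optimal map when its $x$-gradient along the map is not a gradient field. Lemma F.1 uses this mechanism at positive temperature. In our model the features themselves are unknown.

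**Completion and identifiability.** Bishop and Yu [7] complete low-rank matrices by aligning overlapping blocks. Descary and Panaretos [8] recover analytic finite-rank covariances from a band. Simchowitz, Gupta and Zhang [9] extrapolate bilinear regressions from three covered product blocks to a fourth. Here the blocks shrink with $\varepsilon$, their number diverges, and no value of the cost is observed.

Exact equality of two inner-product models implies linear equivalence of their encoders [10, 11], but a small divergence need not imply approximate equivalence [12]. Lemma B.2 and Proposition C.1 give such an implication under our spanning condition.

**Techniques.** Our passage from local matrices to one global matrix follows the pattern of geometric rigidity [13]. The estimator localizes the pairwise conditional likelihood of [14]. We also use covariance identities for entropic potentials [15], integrated second-derivative bounds for semiconcave functions as in [16], and stable analytic continuation as in [17]. The lower bounds use moment matching [18] and random nuisance functions [19].

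## 3 Preliminaries

Except in Theorem 5.5, $\mathcal X=[0,1]^d$. We take $0<\varepsilon\le1$ and fix an integer $\ell\ge1$ and a constant $L\ge1$. The symbols $\lesssim,\gtrsim,\asymp$ and the positive constants $C,\theta$ depend only on $d,\ell,L$. Norms of vectors and matrices are Euclidean, and the variance of a vector is the trace of its covariance. We write
$$\mathrm H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2,\qquad \mathrm J(P,Q)=\mathrm{KL}(P\|Q)+\mathrm{KL}(Q\|P)\ \ge\ \mathrm H^2(P,Q).$$

### 3.1 Entropic Optimal Transport

For a continuous cost $c$, let $\pi^c_{\mu,\nu}$ minimize $\int c\,d\pi+\varepsilon\,\mathrm{KL}(\pi\|\mu\otimes\nu)$ over couplings of $(\mu,\nu)$. A function $(a\oplus b)(x,y)=a(x)+b(y)$ is called *additive*. Costs that differ by an additive function have the same plans, and we identify them.

We use the following standard facts [20, Section 4]. The minimizer is unique and has density $e^{(f\oplus g-c)/\varepsilon}$ with respect to $\mu\otimes\nu$, with $f,g$ bounded. Any coupling with a density of this form is the minimizer. The optimal value equals
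$$\max_{f,g\ \text{bounded}}\ \int f\,d\mu+\int g\,d\nu-\varepsilon\int\big(e^{(f\oplus g-c)/\varepsilon}-1\big)\,d(\mu\otimes\nu),\tag{3.1}$$
and the potentials above attain the maximum.

We define $f$ everywhere by $f(x)=-\varepsilon\log\int e^{(g(y)-c(x,y))/\varepsilon}\nu(dy)$, and $g$ likewise. This fixes the conditional laws at every point. For $c\in C^2$, differentiation gives
$$\nabla f(x)=\mathbb E[\nabla_xc\mid X=x],\qquad \nabla^2f(x)=\mathbb E[\nabla_x^2c\mid X=x]-\varepsilon^{-1}\mathrm{Cov}(\nabla_xc\mid X=x).\tag{3.2}$$

### 3.2 Latent Feature Costs

For $\Phi:\mathcal X\to\mathbb R^r$, let $\mathcal D\Phi(x)$ be the matrix with rows $\partial^\alpha\Phi(x)^\top$, $1\le|\alpha|\le\ell$.

**Definition 3.1 (Feature costs).** The class $\mathcal C_\ell$ consists of the costs $c(x,y)=\Phi(x)\cdot\Psi(y)$, with $\Phi,\Psi:\mathcal X\to\mathbb R^r$ for some $r$, such that $\|\Phi\|_{C^{\ell+1}},\|\Psi\|_{C^{\ell+1}}\le L$ and
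$$|\mathcal D\Phi(x)\xi|\ge|\xi|/L,\qquad|\mathcal D\Psi(y)\xi|\ge|\xi|/L\qquad(x,y\in\mathcal X,\ \xi\in\mathbb R^r).\tag{3.3}$$

The number $r$ need not be known. It is bounded in terms of $d$ and $\ell$ by (3.3).

**Definition 3.2 (Twist).** A cost is *twisted* if $|\nabla_xc(x,y)-\nabla_xc(x,y')|\ge|y-y'|/L$ for all $x,y,y'$, and the same holds with the two variables exchanged.

The main example is $c(x,y)=\frac12|\Phi(x)-\Psi(y)|^2$, where $\Phi,\Psi$ are unknown $C^2$ bi-Lipschitz maps into $\mathbb R^d$. For $L$ large enough, it is twisted and belongs to $\mathcal C_1$.

## 4 Method: Transfer through latent features

### 4.1 Problem Setup

We observe $n$ independent pairs from $\pi'=\pi^c_{\mu',\nu'}$. The regularization is known, while $c,\mu',\nu'$ are unknown. Given new marginals $(\mu,\nu)$, we seek $\pi^\star=\pi^c_{\mu,\nu}$.

A *Gibbs model with cost $\tilde c$* is a probability measure $\tilde\pi'$ with Lebesgue density $e^{(a\oplus b-\tilde c)/\varepsilon}$, where $a,b:\mathcal X\to[-\infty,\infty)$ are arbitrary measurable functions. It is the EOT plan of its own marginals. When its density is positive, tilting it to the marginals $(\mu,\nu)$ as in [1] produces $\pi^{\tilde c}_{\mu,\nu}$.

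**Remark 4.1 (Why reweighting cannot suffice).** In the examples of Appendix F, the cost is in $\mathcal C_\ell$ and all marginals have bounded densities. Yet $\pi^\star$ is carried by $\{x_1-y_1\ge1/4\}$, a set of $\pi'$-mass at most $e^{-\theta/\varepsilon}$ for small $\varepsilon$. Any method that only reweights observed pairs needs exponentially many of them.

### 4.2 What the Tube Reveals

Consider two costs from the main example that agree, up to an additive function, on a connected open tube. Their mixed derivatives agree there, so
$$\big(D\Phi(x)\,D\tilde\Phi(x)^{-1}\big)^\top=D\tilde\Psi(y)\,D\Psi(y)^{-1}.$$
The left side depends only on $x$ and the right side only on $y$. Both are therefore constant. If the tube projects onto both factors, the encoders differ by affine maps and the costs are equivalent everywhere. The argument needs a tube of positive width. Our results make it quantitative when the width is $\sqrt\varepsilon$ and the agreement holds only on average.

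### 4.3 An Estimator that Ignores the Marginals

For $z=(x,y)$ and $z'=(x',y')$, define the cross-difference
$$\Box c(z,z')=c(x,y)+c(x',y')-c(x,y')-c(x',y).$$
Given the sets $\{x,x'\}$ and $\{y,y'\}$, the observed matching has probability $1/(1+e^{\Box c/\varepsilon})$, whatever the marginals are. We apply this to nearby observations.

Divide $\mathcal X$ into cubic *cells* of side $\rho$. A *block* is a cube of side $2\rho$ made of $2^d$ cells, so blocks overlap. A *box* is a product of two blocks.

> **Algorithm 1: Transfer by local matching**
>
> **Input:** $n$ reference pairs, a finite set $\mathcal N$ of costs, a mesh $\rho$, marginals $(\mu,\nu)$.
> 1. Draw $n_0\sim\mathrm{Poisson}(n/2)$ and keep the first $\min\{n_0,n\}$ observations.
> 2. Assign each kept observation to at most one box. Each box containing it is chosen with probability $4^{-d}$.
> 3. Within each box, group the observations at random into as many disjoint couples $(z,z')$ as possible.
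> 4. Let $\hat c$ minimize $\mathcal L(\tilde c)=\sum_{(z,z')}\log\big(1+e^{\Box\tilde c(z,z')/\varepsilon}\big)$ over $\mathcal N$.
>
> **Output:** $\pi^{\hat c}_{\mu,\nu}$.

## 5 Theoretical Guarantees

**Assumption 5.1 (Reference plan).** The marginals $\mu',\nu'$ have densities between $1/L$ and $L$. We call $\pi'$ *regular* if, in addition, $\mathrm{Var}(Y\mid X=x)\le L\varepsilon$ and $\mathrm{Var}(X\mid Y=y)\le L\varepsilon$ for all $x,y$.

No smoothness of the marginals is required. For example, a density proportional to $e^{(f_0\oplus g_0-c)/\varepsilon}$ is regular, for large $L$, if $c-f_0\oplus g_0$ is comparable to $|y-T(x)|^2$ for a bi-Lipschitz bijection $T$ of $\mathcal X$.

We use the mesh $1/\rho=\lceil K_0/\varepsilon\rceil$ in the *general case* and $1/\rho=\lceil K_0/\sqrt\varepsilon\rceil$ in the *regular case*. Here $K_0=K_0(d,\ell,L)\ge2$ is a large constant.

**Theorem 5.2 (Transfer Inequality).** Let Assumption 5.1 hold and let $c\in\mathcal C_\ell$ have $r$ features. Suppose that $\tilde c=\tilde\Phi\cdot\tilde\Psi$ either belongs to $\mathcal C_\ell$, or has at most $r$ features and $\|\tilde\Phi\|_{C^{\ell+1}},\|\tilde\Psi\|_{C^{\ell+1}}\le L$. Let $\tilde\pi'$ be any Gibbs model with cost $\tilde c$, and let $\mu,\nu$ have densities at most $\Lambda$.

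(i) We have
$$\mathrm J\big(\pi^c_{\mu,\nu},\pi^{\tilde c}_{\mu,\nu}\big)\le C\Lambda\,\varepsilon^{-(4\ell+2)}\,\mathrm H^2(\pi',\tilde\pi').$$

(ii) If $\pi'$ is regular and $c$ is twisted, then
$$\mathrm J\big(\pi^c_{\mu,\nu},\pi^{\tilde c}_{\mu,\nu}\big)\le C\Lambda\,\varepsilon^{-2\ell}\,\mathrm H^2(\pi',\tilde\pi').$$

(iii) Let $d\ge2$ and $L\ge L_0(d,\ell)$. For all small $\varepsilon$ there is an instance of (ii), with $\Lambda=L$, in which $\mathrm H^2(\pi',\tilde\pi')\lesssim\varepsilon^{2\ell}$ and $\mathrm H(\pi^c_{\mu,\nu},\pi^{\tilde c}_{\mu,\nu})\gtrsim1$.

The joint density ratio $d\pi^\star/d\pi'$, which can be exponentially large, does not appear in these bounds.

**Theorem 5.3 (Finite-Sample Transfer).** Let Assumption 5.1 hold and $c\in\mathcal C_\ell$. Suppose that $\mathcal N\subset\mathcal C_\ell$ contains a cost within $\varepsilon/n$ of $c$ in supremum norm, and let $s\ge1$. With probability at least $1-e^{-s}-e^{-n/6}$, the estimate $\hat c$ satisfies the bound of Theorem 5.2(i) for all targets simultaneously, with $\mathrm H^2(\pi',\tilde\pi')$ replaced by
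$$\frac{\log|\mathcal N|+s}{\min\{n,\ n^2w_0\}},\qquad w_0=\varepsilon^{2d}.$$
If $\pi'$ is regular and $c$ is twisted, the same holds for the bound of Theorem 5.2(ii), with the regular mesh and $w_0=\varepsilon^{d/2}$.

We next compare three classes of costs.

- $\mathcal G$ consists of the twisted costs with $|\partial^\alpha c|\le L^{|\alpha|+1}(|\alpha|!)^2$ for all $\alpha$. This Gevrey class contains non-analytic functions.
- $\mathcal A$ consists of the members of $\mathcal G$ that extend holomorphically, with modulus at most $L$, to the points of $\mathbb C^{2d}$ within sup-distance $1/L$ of $\mathcal X^2$.
- $\mathcal F_\ell=\mathcal G\cap\mathcal C_\ell$.

Fix an accuracy $\eta$. For a class $\mathcal K$, let $n^\star(\mathcal K)$ be the least $n$ for which some procedure, given $n$ reference pairs and the exact target marginals, returns $\hat\pi$ with $\mathbb P(\mathrm H(\hat\pi,\pi^\star)\le\eta)\ge3/4$. This must hold for every $c\in\mathcal K$, every regular reference, and all targets with densities at most $L$.

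**Theorem 5.4 (Minimax Sample Size).** Let $d\ge2$. There are $L_0$ and $\eta_0>0$, depending only on $d$ and $\ell$, such that for fixed $L\ge L_0$ and $0<\eta\le\eta_0$, as $\varepsilon\to0$,
$$n^\star(\mathcal F_\ell)=\varepsilon^{-\max\{2\ell,\ \ell+d/4\}}\,(\log\tfrac1\varepsilon)^{O(1)},\qquad \log n^\star(\mathcal A)\asymp\log^2\tfrac1\varepsilon,\qquad\log n^\star(\mathcal G)\asymp\tfrac1\varepsilon .$$
The exponent $O(1)$ is bounded in absolute value. Algorithm 1 attains all three upper bounds.

For $\ell=1$ and $2\le d\le4$, about $\varepsilon^{-2}$ pairs are thus necessary and sufficient. The hard instances for $\mathcal G$ have finitely many features, so the spanning condition (3.3) cannot simply be dropped.

**Theorem 5.5 (Polynomial Dependence on Dimension).** Let $\mathcal X\subset\mathbb R^d$ be compact and convex, have diameter at most $L$, and contain an axis-parallel cube of side $1/L$. Suppose that $\mu',\nu'$ have $L$-Lipschitz log-densities on $\mathcal X$ and satisfy the Poincaré inequality $\mathrm{Var}(h)\le L\,\mathbb E|\nabla h|^2$. Let $c,\tilde c\in\mathcal C_\ell$ have feature maps of $C^{\ell+2}$ norm at most $L$. Then, for every Gibbs model $\tilde\pi'$ with cost $\tilde c$ and all $\mu\le\Lambda\mu'$, $\nu\le\Lambda\nu'$,
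$$\mathrm H^2\big(\pi^c_{\mu,\nu},\pi^{\tilde c}_{\mu,\nu}\big)\le(2dL)^{C_\ell}\,\Lambda\,\varepsilon^{-2}\,\mathrm H(\pi',\tilde\pi')^{1/(\ell+1)},$$
where $C_\ell$ depends only on $\ell$.

If $\pi'$ belongs to a finite family $\mathcal M$ of such models, maximum likelihood achieves $\mathrm H^2\le2(\log|\mathcal M|+s)/n$ with probability at least $1-e^{-s}$. For fixed $\ell$, transfer then needs only $\mathrm{poly}(d,L,\Lambda,1/\varepsilon,1/\eta)\log(2|\mathcal M|)$ pairs.

With analytic encoders, the new marginals may even be disjoint from the old ones.

**Corollary 5.6 (Disjoint Marginal Supports).** In Theorem 5.2(i), suppose that all four feature maps extend holomorphically, with modulus at most $L$, to the complex $1/L$-neighbourhood of $[-L,L]^d$. Then, for all probability measures $\mu,\nu$ on $[-L,L]^d$,
$$\mathrm J\big(\pi^c_{\mu,\nu},\pi^{\tilde c}_{\mu,\nu}\big)\le C\varepsilon^{-1}\big(\varepsilon^{-2\ell}\,\mathrm H(\pi',\tilde\pi')\big)^{\theta}.$$

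**Remark 5.7 (Sampled targets).** Theorem 5.2(i) also holds in expectation when both plans are computed between empirical measures of $\mu,\nu$ drawn independently of $\tilde c$ (Appendix D). The transferred matching is then close to the one that the true cost would give on the same points.

## 6 Conclusion

A reference plan can determine transport plans in regions that its samples never visit. For regular references and twisted Gevrey costs in fixed dimension $d\ge2$, the required sample size is exponential in $1/\varepsilon$ in general and quasi-polynomial under analyticity. It is polynomial, with an explicit optimal exponent, when the cost has finitely many features satisfying (3.3). This identifies an inductive bias under which fitting a model and then tilting it is justified.

**Discussion: Limitations.** Our results concern sample size. Algorithm 1 searches a net, and we do not claim polynomial running time. The optimal exponents require regularity and twist. We do not claim optimality in Theorem 5.2(i), in Theorem 5.5, or when $d=1$. The guarantees apply to models with the stated structure, so they do not cover an unconstrained flow-matching network.

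---

## A Notation Reference & Proof Outline

| Symbol | Meaning |
|---|---|
| $Q$, $B$, $R=B\times B'$ | a cell, a block, a box |
| $p$ | Lebesgue density of $\pi'$ |
| $m(R)$, $w(R)$ | $\pi'(R)$ and $\rho^{2d}\operatorname{ess\,inf}_Rp$, so that $w\le m$ |
| $\delta$ | $c-\tilde c$ |
| $e_R$ | root mean square distance on $R$ from $\delta$ to the additive functions |
| $\mathrm{osc}_S(h)$ | root mean square deviation of $h$ from its mean on $S$ |
| $[h]^2$ | $\rho^{d-2}\sum_B\mathrm{osc}_B(h)^2$, a discrete $H^1$ seminorm |

Means in this table are taken with respect to the uniform distribution. Subtracting row and column means and expanding the square gives
$$4e_R^2=\operatorname*{mean}_{z,z'\in R}\ \big(\Box\delta(z,z')\big)^2.\tag{A.1}$$

Write $\sim$ for adjacency in the grid of cells or of blocks. For a function $G$ on either grid, with average $\bar G$, the discrete Poincaré inequality reads
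$$\sum_S|G_S-\bar G|^2\lesssim\rho^{-2}\sum_{S\sim S'}|G_S-G_{S'}|^2.\tag{A.2}$$
Let $\bar h$ equal the mean of $h$ on each cell. Two adjacent cells lie in a common block. Hence, if $\int h=0$,
$$\|h-\bar h\|_{L^2}\lesssim\rho[h],\qquad\rho^{d-2}\sum_{Q\sim Q'}|\bar h_Q-\bar h_{Q'}|^2\lesssim[h]^2,\qquad\|h\|_{L^2}\lesssim[h].\tag{A.3}$$

Appendix B bounds the local errors $e_R$ by the reference error. Appendix C converts them into a global error on the features, and Appendix D passes to the target plan. Appendices E and F contain the statistical upper and lower bounds. Appendix G proves Theorem 5.5.

## B Local Information in the Reference Plan

This appendix uses only Assumption 5.1 and $\|c\|_{C^2},\|\tilde c\|_{C^2}\lesssim1$. Recall that $w_0=\varepsilon^{2d}$ in the general case and $w_0=\varepsilon^{d/2}$ in the regular case.

**Lemma B.1 (Well-Covered Boxes).** There is a family $\mathcal P$ of boxes such that $w(R)\gtrsim\max\{m(R),w_0\}$ for $R\in\mathcal P$ and, for every block $B$,
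$$\sum_{B':\,B\times B'\in\mathcal P}w(B\times B')\asymp\rho^d,\qquad\sum_{B':\,B'\times B\in\mathcal P}w(B'\times B)\asymp\rho^d.\tag{B.1}$$

*Proof.* The upper bounds follow from $w\le m$ and the bounds on the marginals. Let $k=e^{(f\oplus g-c)/\varepsilon}$ be the density of $\pi'$ with respect to $\mu'\otimes\nu'$, so that $p\asymp k$.

**General case.** By (3.2), $\log k$ is $C/\varepsilon$-Lipschitz. Thus $w\asymp m$ on every box, and the sums in (B.1), taken over all boxes, are at least $\theta\rho^d$. Remove the boxes with $w<\theta\rho^{2d}/2$. Since there are at most $\rho^{-d}$ blocks, each sum remains at least $\theta\rho^d/2$.

**Regular case.** Now (3.2) and the variance bounds give $|\nabla^2\log k|\lesssim1/\varepsilon$ and
$$|\nabla_x\log k(x,y)|\lesssim\varepsilon^{-1}\big(|y-\mathbb E[Y\mid X=x]|+\sqrt\varepsilon\big),\tag{B.2}$$
together with the symmetric bound for $\nabla_y\log k$.

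Fix $x$. By Chebyshev's inequality, half the conditional mass of $Y$ lies within $C\sqrt\varepsilon$ of its mean. This ball therefore contains a point $y$ with $k(x,y)\gtrsim\varepsilon^{-d/2}$. By (B.2) and the Hessian bound, $k(x',y)\gtrsim\varepsilon^{-d/2}$ whenever $|x'-x|\le\sqrt\varepsilon$. Hence $\mathbb P(|X-x|\le\sqrt\varepsilon\mid Y=y)\gtrsim1$, and Chebyshev's inequality gives $|x-\mathbb E[X\mid Y=y]|\lesssim\sqrt\varepsilon$.

Both partial gradients of $\log k$ at $(x,y)$ are thus $O(\varepsilon^{-1/2})$. It follows that $k\gtrsim\varepsilon^{-d/2}$ on any box containing $(x,y)$. So every block is the first factor of a box with $w\ge\theta\rho^d$, and by symmetry it is also the second factor of such a box. Let $\mathcal P$ consist of all boxes with $w\ge\theta\rho^d$. Since $m\lesssim\rho^d$, all claims follow. ∎

Define
$$\mathcal E=\sum_{R\in\mathcal P}w(R)\,e_R^2,\qquad D^2=\rho^{-4\ell-2}\,\mathcal E .$$

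**Lemma B.2 (Fit Controls Local Errors).** For every Gibbs model $\tilde\pi'$ with cost $\tilde c$, we have $\mathcal E\lesssim\varepsilon^2\,\mathrm H^2(\pi',\tilde\pi')$.

*Proof.* Let $U=\log(d\tilde\pi'/d\pi')$, which equals $\delta/\varepsilon$ plus an additive function. Then
$$\mathrm H^2(\pi',\tilde\pi')=\int(1-e^{U/2})^2\,d\pi'\gtrsim\int\min\{1,U^2\}\,d\pi'.\tag{B.3}$$
Take $z,z'$ in one box. If $|U|\le1$ at the four points appearing in $\Box$, then $\Box\delta=\varepsilon\,\Box U$. Otherwise we use $|\Box\delta|\lesssim\rho^2\le\varepsilon$. In both cases, $(\Box\delta)^2$ is at most $C\varepsilon^2$ times the sum of $\min\{1,U^2\}$ over the four points. By (A.1),
$$w(R)\,e_R^2\lesssim\varepsilon^2\int_R\min\{1,U^2\}\,d\pi'.$$
Sum over $R$, using that almost every point lies in at most $4^d$ boxes. ∎

## C Rigidity of Feature Costs

The next result carries information from the tube to the whole product space. Errors made on successive blocks add up and do not multiply, which keeps the loss polynomial.

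**Proposition C.1 (Global Recovery of the Features).** Let $c,\tilde c$ be as in Theorem 5.2. There are vector-valued functions $u,v$ of mean zero, with $\|u\|_{C^2},\|v\|_{C^2}\lesssim1$, such that up to an additive function
$$\delta(x,y)=u(x)\cdot\Psi(y)+\tilde\Phi(x)\cdot v(y),\qquad [u]+[v]\lesssim D.\tag{C.1}$$
Up to constants, $u=\Phi-G\tilde\Phi$ and $v=G^\top\Psi-\tilde\Psi$ for a matrix $G$ with $|G|\lesssim1$.

*Proof.* Fix a smooth probability density with compact support in the open unit cube. For a cell or block $S$, rescale it to a probability density $\varphi_S$ on $S$, and put $\mathcal D_Sh=\int\varphi_S\,\mathcal Dh$. Integration by parts extends $\mathcal D_S$ to $L^2(S)$ and gives
$$|\mathcal D_Sh|\lesssim\rho^{-\ell}\,\mathrm{osc}_S(h).\tag{C.2}$$
For each feature map, the averaged matrix is bounded and lies within $C\rho$ of the pointwise matrices on $S$. If $K_0$ is large, then (3.3) shows that $\mathcal D_S\Phi$ and $\mathcal D_S\Psi$ have left inverses of operator norm at most $2L$. We denote Moore–Penrose inverses by $\dagger$.

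**Step 1: one matrix per block.** For each block $B$, choose the box $B\times B'\in\mathcal P$ with the smallest error, and call that error $e_B$. By (B.1),
$$\rho^d\sum_Be_B^2\lesssim\mathcal E.\tag{C.3}$$
On this box, write $\delta=a\oplus b+E$, where $E$ has root mean square $e_B$. Applying $\mathcal D_{B'}$ in the variable $y$ removes $a$:
$$(\mathcal D_{B'}\Psi)\,\Phi(x)-(\mathcal D_{B'}\tilde\Psi)\,\tilde\Phi(x)=\mathcal D_{B'}b+\mathcal D_{B'}E(x,\cdot).$$
Set $G_B=(\mathcal D_{B'}\Psi)^\dagger\,\mathcal D_{B'}\tilde\Psi$. By (C.2),
$$|G_B|\lesssim1,\qquad\mathrm{osc}_B(\Phi-G_B\tilde\Phi)\lesssim\rho^{-\ell}e_B.\tag{C.4}$$

For each cell or block $S\subset B$, we claim the following alternative:
$$\mathcal D_S\tilde\Phi\ \text{ has a left inverse of norm }O(1),\qquad\text{or}\qquad e_B\gtrsim\rho^{2\ell}.\tag{C.5}$$
If $\tilde c\in\mathcal C_\ell$, the first option always holds. Otherwise, (C.2) and (C.4) give $|\mathcal D_S\Phi-(\mathcal D_S\tilde\Phi)G_B^\top|\le C\rho^{-2\ell}e_B$. If the right side is at most $1/(4L)$, then $(\mathcal D_S\tilde\Phi)G_B^\top$ has $r$ singular values of size at least $1/(4L)$. Since $G_B$ is bounded and $\mathcal D_S\tilde\Phi$ has at most $r$ columns, the first option holds again. This proves (C.5).

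**Step 2: one global matrix.** Adjacent blocks $B,B_1$ share a cell $Q$. By (C.4),
$$\mathrm{osc}_Q\big((G_B-G_{B_1})\tilde\Phi\big)\lesssim\rho^{-\ell}(e_B+e_{B_1}).$$
Under the first option of (C.5), apply $\mathcal D_Q$ and the left inverse of $\mathcal D_Q\tilde\Phi$ to obtain
$$|G_B-G_{B_1}|\lesssim\rho^{-2\ell}(e_B+e_{B_1}).$$
Under the second option, this holds because the left side is bounded. Let $G$ be the average of the $G_B$, and set $t_B=\rho^{-2\ell}e_B+|G_B-G|$. Then (A.2) and (C.3) yield
$$\rho^d\sum_Bt_B^2\lesssim\rho^{-4\ell-2}\,\mathcal E=D^2.\tag{C.6}$$

**Step 3: the source features.** Put $u=\Phi-G\tilde\Phi$ and $v=G^\top\Psi-\tilde\Psi$. Then $\delta=u\cdot\Psi+\tilde\Phi\cdot v$ identically. Writing $u=(\Phi-G_B\tilde\Phi)+(G_B-G)\tilde\Phi$ and using $\ell\ge1$, we get
$$\mathrm{osc}_B(u)\lesssim\rho\,t_B,\qquad|\mathcal D_Bu|\lesssim t_B.$$
In particular $[u]\lesssim D$.

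**Step 4: the target features.** Let $R=B\times B'$ be any box in $\mathcal P$. Applying $\mathcal D_B$ in the variable $x$ shows that
$$\mathrm{osc}_{B'}\big((\mathcal D_Bu)\Psi+(\mathcal D_B\tilde\Phi)v\big)\lesssim\rho^{-\ell}e_R.$$
Under the first option of (C.5), it follows that
$$\mathrm{osc}_{B'}(v)\lesssim\rho\,t_B+\rho^{-\ell}e_R.$$
Under the second option, this holds because $t_B\gtrsim1$ and $v$ is Lipschitz. Square, multiply by $\rho^{-2}w(R)$, and sum over $\mathcal P$. By (B.1) and (C.6), $[v]^2\lesssim D^2+\rho^{-2\ell-2}\mathcal E\lesssim D^2$.

Finally, subtract the means of $u$ and $v$. This changes the expression for $\delta$ by an additive function. ∎

## D Stability of the Target Plan

Fix probability measures $\mu,\nu$ and bounded continuous $c,\delta$. For $t\in[0,1]$, put $c_t=c-t\delta$ and $\pi_t=\pi^{c_t}_{\mu,\nu}$. Since $\log(d\pi_1/d\pi_0)$ equals $\delta/\varepsilon$ plus an additive function,
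$$\mathrm J(\pi_0,\pi_1)=\frac1\varepsilon\int\delta\,d(\pi_1-\pi_0)\le\frac{2\|\delta\|_\infty}{\varepsilon}.\tag{D.1}$$

**Lemma D.1 (Second-Order Stability in the Cost).** Suppose there are uniformly bounded functions $a_t,b_t$ with $\int(\delta-a_t\oplus b_t)^2d\pi_t\le M$ for all $t$. Then $\mathrm J(\pi_0,\pi_1)\le M/\varepsilon^2$.

*Proof.* Let $W(t)$ be the optimal value and $f_t,g_t$ the potentials for $c_t$. Put $I(t)=\int\delta\,d\pi_t$. Insert $(f_t-ha_t,\ g_t-hb_t)$ into (3.1) for the cost $c_{t+h}$ and expand the exponential:
$$W(t+h)\ge W(t)-hI(t)-\frac{h^2M}{2\varepsilon}-O(|h|^3).$$
For fixed $\varepsilon$, the remainder is uniform in $t$. For $h>0$, add the same inequality with $(t,h)$ replaced by $(t+h,-h)$. This gives $I(t+h)-I(t)\le hM/\varepsilon+O(h^2)$. Sum over a partition of $[0,1]$, let $h\to0$, and use (D.1). ∎

**Proposition D.2 (From Features to Plans).** In the setting of Proposition C.1, let $\mu,\nu$ have densities at most $\Lambda$. Then $\mathrm J(\pi^c_{\mu,\nu},\pi^{\tilde c}_{\mu,\nu})\lesssim\Lambda D^2/\varepsilon^2$. If $c$ is twisted, the bound improves to $\Lambda D^2/\varepsilon$.

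*Proof.* Take $\delta$ in the form (C.1). Every coupling $\pi$ of $(\mu,\nu)$ satisfies
$$\int\delta^2\,d\pi\lesssim\|u\|_{L^2(\mu)}^2+\|v\|^2_{L^2(\nu)}\lesssim\Lambda D^2,\tag{D.2}$$
by (A.3). Lemma D.1 gives the first claim.

Now let $c$ be twisted. A bounded subset of $C^2$ is precompact in $C^1$. Hence there is a constant $D_0>0$ such that $D\le D_0$ forces $\|\nabla u\|_\infty$ and $\|\nabla v\|_\infty$ to be so small that $|\nabla_x\nabla_y\delta|\le1/(2L)$. If $D>D_0$, the claim follows from (D.1), because $\Lambda\ge1$. We may therefore assume that every $c_t$ is twisted with constant $2L$.

Let $V(x)=\mathrm{Var}_{\pi_t}(Y\mid X=x)$. The twist and (3.2) give
$$V(x)\le4L^2\,\mathrm{Var}_{\pi_t}(\nabla_xc_t\mid X=x)\le4L^2\varepsilon\big(C-\operatorname{tr}\nabla^2f_t(x)\big),\qquad|\nabla f_t|\lesssim1.\tag{D.3}$$
We claim that
$$\int_{\mathcal X}|u|^2\,V\,dx\lesssim\varepsilon D^2.\tag{D.4}$$
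Since $V\lesssim1$, the contribution of $u-\bar u$ is $O(\rho^2D^2)=O(\varepsilon D^2)$ by (A.3). For the piecewise constant function $h=|\bar u|^2$, Cauchy–Schwarz and (A.3) give
$$\int h+\rho^{d-1}\sum_{Q\sim Q'}|h_Q-h_{Q'}|\lesssim D^2.\tag{D.5}$$
Apply the divergence theorem on each cell to $\int h\operatorname{tr}\nabla^2f_t$. An interior face contributes $O(\rho^{d-1}|h_Q-h_{Q'}|)$, and a boundary face contributes $O(\rho^{d-1}h_Q)$. At the end of a line of cells, $h_Q$ is at most the average of $h$ along the line plus the sum of its absolute jumps. So (D.5) bounds all contributions, and $|\int h\operatorname{tr}\nabla^2f_t|\lesssim D^2$. Together with (D.3), this proves (D.4).

Choose $a_t(x)=u(x)\cdot\mathbb E_{\pi_t}[\Psi(Y)\mid X=x]$ and $b_t(y)=v(y)\cdot\mathbb E_{\pi_t}[\tilde\Phi(X)\mid Y=y]$. The feature maps are Lipschitz, so (D.4) and its counterpart for $v$ give $\int(\delta-a_t\oplus b_t)^2d\pi_t\lesssim\Lambda\varepsilon D^2$. Apply Lemma D.1. ∎

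*Proof of Theorem 5.2(i)–(ii) and Remark 5.7.* By Lemma B.2, $D^2\lesssim\rho^{-4\ell-2}\varepsilon^2\,\mathrm H^2(\pi',\tilde\pi')$. The prefactor is of order $\varepsilon^{-4\ell}$ in the general case and $\varepsilon^{1-2\ell}$ in the regular case. Proposition D.2 gives (i) and (ii). For empirical marginals, the first inequality in (D.2) still holds and the second holds in expectation. ∎

## E Error Analysis of the Estimator

### E.1 The Local Likelihood

**Proposition E.1.** Let Assumption 5.1 hold. Suppose that $c$ and all members of $\mathcal N$ have $C^2$ norm $O(1)$, and that some member is within $\varepsilon/n$ of $c$. For $s\ge1$, with probability at least $1-e^{-s}-e^{-n/6}$, the errors of $\tilde c=\hat c$ satisfy
$$\sum_{\text{all }R}\min\Big\{\frac n{m(R)},\,n^2\Big\}\,w(R)^2e_R^2\ \lesssim\ \varepsilon^2(\log|\mathcal N|+s).\tag{E.1}$$

*Proof.* We analyze the algorithm as if it used all $n_0$ observations from an infinite sample. This differs from Algorithm 1 only when $n_0>n$, an event of probability at most $e^{-n/6}$. The observations assigned to different boxes then form independent Poisson processes. The count $n_R$ in $R$ has mean $\lambda\asymp n\,m(R)$.

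Fix $\tilde c\in\mathcal N$ and a couple in $R$. Put $t=\Box c/\varepsilon$, $\tilde t=\Box\tilde c/\varepsilon$ and $\sigma(t)=1/(1+e^t)$. Both $t$ and $\tilde t$ are bounded, since $\rho^2\le\varepsilon$. Swapping $y$ and $y'$ changes their signs, and the two matchings have conditional probabilities $\sigma(t)$ and $\sigma(-t)$. Therefore
$$\mathbb E\sqrt{\sigma(\tilde t)/\sigma(t)}=\mathbb E\Big[\sqrt{\sigma(t)\sigma(\tilde t)}+\sqrt{\sigma(-t)\sigma(-\tilde t)}\Big]\le1-\theta\,\mathbb E(t-\tilde t)^2\le1-a_R,$$
where $a_R=\theta\,(w(R)/m(R))^2e_R^2/\varepsilon^2$. The last step uses (A.1) and the fact that each observation in $R$ has a law at least $w(R)/m(R)$ times the uniform law.

Write $n_R$ as a sum of $\lceil\lambda\rceil$ independent Poisson variables with equal means. The number $\lfloor n_R/2\rfloor$ of couples is at least the number of these variables that exceed one. Hence
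$$\mathbb E(1-a_R)^{\lfloor n_R/2\rfloor}\le\exp\big(-\theta a_R\min\{\lambda,\lambda^2\}\big).$$
Let $\Sigma(\tilde c)$ denote the left side of (E.1). Multiplying over boxes gives
$$\mathbb E\,e^{(\mathcal L(c)-\mathcal L(\tilde c))/2}\le e^{-\theta\Sigma(\tilde c)/\varepsilon^2}.$$
By Markov's inequality, $\mathbb P(\mathcal L(\tilde c)\le\mathcal L(c)+2)\le e^{1-\theta\Sigma(\tilde c)/\varepsilon^2}$.

When $n_0\le n$ there are at most $n/2$ couples, and replacing $c$ by its approximation in $\mathcal N$ changes each term of $\mathcal L$ by at most $4/n$. So $\mathcal L(\hat c)\le\mathcal L(c)+2$. A union bound over $\mathcal N$ finishes the proof. ∎

*Proof of Theorem 5.3.* Restrict (E.1) to $\mathcal P$ and use Lemma B.1:
$$\mathcal E\lesssim\varepsilon^2\,\frac{\log|\mathcal N|+s}{\min\{n,n^2w_0\}}.\tag{E.2}$$
Use this in place of Lemma B.2 in the proof of Theorem 5.2. ∎

### E.2 Upper Bounds on the Sample Size

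We need a standard form of the two-constants theorem.

**Lemma E.2 (Propagation of Smallness).** Let $h$ be holomorphic, with $|h|\le1$, on a fixed complex neighbourhood of a real cube $K$. Suppose that $|h|\le\tau\le1$ on a subcube of side $\rho\le1/2$. Then $|h|\le\tau^{\theta/\log(1/\rho)}$ on $K$, where $\theta>0$ depends only on $K$ and the neighbourhood.

*Proof.* Let $z_0$ be the centre of the subcube and let $z_1\in K$. The function $h_1(\zeta)=h(z_0+\zeta(z_1-z_0))$ is holomorphic in a fixed ellipse containing $[0,1]$, and $|h_1|\le\tau$ on an interval $I=[0,\theta\rho]$. Let $U$ be the Green potential, in this ellipse, of the uniform probability measure on $I$. It is harmonic off $I$ and vanishes on the boundary. Moreover $\sup U\lesssim\log(1/\rho)$ and $U(1)\gtrsim1$. The maximum principle gives $\log|h_1|\le(\log\tau)\,U/\sup U$. Evaluate at $\zeta=1$. ∎

*Proof of the upper bounds in Theorem 5.4.* On a cube of side at most $1/(4dLk)$, the Taylor polynomial of degree $k-1$ approximates any $c\in\mathcal G$ within $L2^{-k}$. We need $O(k^{2d})$ such cubes and at most $k^{2d}$ coefficients on each. In rescaled coordinates these coefficients are bounded by $L$. Take $k\asymp\log(n/\varepsilon)$ and round the coefficients. This shows that every subset of $\mathcal G$ contains an $(\varepsilon/n)$-net of itself with
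$$\log|\mathcal N|\lesssim\log^{4d+1}(n/\varepsilon).$$
Run Algorithm 1 with such a net of the relevant class, and take $s=2$.

**Feature costs.** For $n=\lceil\varepsilon^{-\max\{2\ell,\ell+d/4\}}\log^{4d+2}(1/\varepsilon)\rceil$, Theorem 5.3 gives $\mathrm J\lesssim1/\log(1/\varepsilon)$.

For the other two classes, we use the interpolation bound
$$e_R\le t^{d+3}\ \text{ and }\ t\le\rho\quad\Longrightarrow\quad\sup_R|\nabla_x\nabla_y\delta|\lesssim t.\tag{E.3}$$
To prove it, average $\nabla_x\nabla_y\delta$ against a smooth bump on any sub-box of side $t$. Two integrations by parts bound the average by $Ct^{-2}(\rho/t)^de_R\lesssim t$. The third derivatives of $\delta$ are bounded, so (E.3) follows. Also, up to an additive function, $\|\delta\|_\infty\lesssim\|\nabla_x\nabla_y\delta\|_\infty$. By (D.1), it suffices to make the latter norm $o(\varepsilon)$.

**Analytic costs.** Take $n=\lceil\exp(A\log^2(1/\varepsilon))\rceil$. Since $\sum_{\mathcal P}w\asymp1$, (E.2) provides a box with $e_R\le n^{-1/3}$ for small $\varepsilon$. Apply (E.3) on this box, and then Lemma E.2 to each entry of $\nabla_x\nabla_y\delta$. We obtain $\|\nabla_x\nabla_y\delta\|_\infty\lesssim\varepsilon^{\theta A}$, which suffices for large $A$.

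**Gevrey costs.** The function $f\oplus g-c$ is $O(1)$-Lipschitz and vanishes somewhere. Hence $w(R)\ge e^{-C/\varepsilon}$ for every box. For $n=\lceil e^{A/\varepsilon}\rceil$ with $A$ large, (E.1) gives $e_R\le e^{-1/\varepsilon}$ on every box. Conclude with (E.3). ∎

*Proof of Corollary 5.6.* We have $D\lesssim\varepsilon^{-2\ell}\,\mathrm H(\pi',\tilde\pi')$. The functions $u,v$ are bounded and Lipschitz, with $L^2(\mathcal X)$ norms $O(D)$, so their suprema on $\mathcal X$ are $O(D^{2/(d+2)})$. They are affine combinations of the features with bounded coefficients. They therefore extend to bounded holomorphic functions, and (C.1) holds on the larger cube. Lemma E.2, with a subcube of side $1/2$, bounds them there by $CD^\theta$. Apply (D.1). ∎

## F Lower Bounds

In this appendix $d\ge2$, $\varepsilon$ is small, and all constants depend only on $d$ and $\ell$. The constant $L_0$ is chosen last, so that every example satisfies the required bounds. The base cost is
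$$c(x,y)=h(x_1-y_1)+\tfrac12\sum_{i\ge2}(x_i-y_i)^2,\qquad h''(s)=\sum_{j=1}^\ell a_je^{\lambda_js},\qquad h(0)=h'(0)=0,\tag{F.1}$$
with $a_j=1$ and $\lambda_j=j$. It is entire, twisted and comparable to $|x-y|^2$ on $\mathcal X^2$. Up to an additive function, it has the features
$$\Phi(x)=\big((e^{\lambda_jx_1})_j,\ (x_i)_{i\ge2}\big),\qquad\Psi(y)=\big((a_j\lambda_j^{-2}e^{-\lambda_jy_1})_j,\ (-y_i)_{i\ge2}\big).$$
Condition (3.3) holds by the invertibility of Vandermonde matrices. All these properties persist for nearby parameters $(a_j,\lambda_j)$.

### F.1 A Sensitive Target

Let $\mathcal Y=\{y\in\mathcal X:y_1\le\frac12\}$, $x^\circ=(\frac78,\frac12,\dots,\frac12)$ and $y^\circ=(\frac14,\frac12,\dots,\frac12)$. Put $\psi(y)=b\cdot y+t\,y_1y_2$. Choose a constant $t>0$ so small that $c(x,\cdot)-\psi$ is uniformly strongly convex, and choose $b$ so that $y^\circ$ is its critical point when $x=x^\circ$.

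On a small cube $Q\subset\{x_1\ge\frac34\}$ centred at $x^\circ$, the minimizer $T(x)$ is smooth and stays within $1/8$ of $y^\circ$. It solves $\nabla_yc(x,T)=\nabla\psi(T)$. The twist then gives $|T(x)-T(x')|\gtrsim|x-x'|$, and differentiating the equation in $x_2$ gives
$$\partial_2T_1=\frac t{h''(x_1-T_1)-t^2}\gtrsim1.\tag{F.2}$$

Let $\mu$ be uniform on $Q$. Given $X\sim\mu$, draw $Y$ with density proportional to $e^{(\psi(y)-c(X,y))/\varepsilon}$ on $\mathcal Y$, and let $\nu$ be its law. The joint law $\pi_0$ is a Gibbs model, so $\pi_0=\pi^c_{\mu,\nu}$. Its conditional density is at most $C\varepsilon^{-d/2}e^{-\theta|y-T(x)|^2/\varepsilon}$. Integrating in $x$ shows that $\nu$ has density $O(1)$. Note that $x_1-y_1\in[\frac14,1]$ on $Q\times\mathcal Y$.

**Lemma F.1 (Separation of Target Plans).** Suppose that $\tilde c-c=k(x_1-y_1)$ on $Q\times\mathcal Y$ up to an additive function, where $|k'|\lesssim\sqrt\varepsilon$ and $k''\asymp\sqrt\varepsilon$ on $[\frac14,1]$. Then $\pi_1=\pi^{\tilde c}_{\mu,\nu}$ satisfies $\mathrm H(\pi_0,\pi_1)\gtrsim1$.

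*Proof.* We may drop the additive function. Write $\mathbb E_i$ for expectation under $\pi_i$. Put $Z=|Y-T(X)|$ and $S^2=\mathbb E_1Z^2$. In the identity (D.1), we may subtract $k(x_1-T_1(x))$ from $k(x_1-y_1)$, because it depends on $x$ alone. This gives $\mathrm{KL}(\pi_1\|\pi_0)\lesssim1+S/\sqrt\varepsilon$. Since $\mathbb E_0e^{\theta Z^2/\varepsilon}\lesssim1$, the entropy inequality yields $S^2\lesssim\varepsilon+\sqrt\varepsilon\,S$. Hence $S\lesssim\sqrt\varepsilon$.

Let $\zeta\ge0$ be a fixed nonzero smooth bump supported inside $Q$, and put $\xi=(\partial_2\zeta,-\partial_1\zeta,0,\dots,0)$. This field is divergence-free and $\mu$ is uniform, so (3.2) gives $\mathbb E_0[\nabla_xc\cdot\xi]=\mathbb E_1[\nabla_x\tilde c\cdot\xi]=0$. For
$$F=\big(\nabla_xc(X,Y)-\nabla_xc(X,T(X))\big)\cdot\xi(X),$$
it follows that
$$\mathbb E_1F-\mathbb E_0F=-\mathbb E_1\big[k'(X_1-Y_1)\,\partial_2\zeta(X)\big]=-\int k''(x_1-T_1)\,\partial_2T_1\;\zeta\,d\mu+O(\varepsilon).$$
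In the last step we replaced $Y$ by $T(X)$, at cost $O(\sqrt\varepsilon\,S)$, and integrated by parts. By (F.2), the absolute value is at least $\theta\sqrt\varepsilon$. On the other hand $|F|\lesssim Z$, so Cauchy–Schwarz gives
$$|\mathbb E_1F-\mathbb E_0F|\le\mathrm H(\pi_0,\pi_1)\,(2\mathbb E_0F^2+2\mathbb E_1F^2)^{1/2}\lesssim\sqrt\varepsilon\;\mathrm H(\pi_0,\pi_1).\qquad∎$$

### F.2 Indistinguishable References

Each alternative $\tilde c$ below is twisted and comparable to $|x-y|^2$. Put $q=\varepsilon^{-d/2}e^{-c/\varepsilon}$ and $\tilde q=\varepsilon^{-d/2}e^{-\tilde c/\varepsilon}$ on $\mathcal X^2$. Both have mass of order one, and their normalizations $\pi',\tilde\pi'$ are regular references. The mean value theorem gives
$$\mathrm H^2(\pi',\tilde\pi')\lesssim\int(\sqrt q-\sqrt{\tilde q})^2\lesssim\varepsilon^{-2-d/2}\int(\tilde c-c)^2\,e^{-\theta|x-y|^2/\varepsilon}\,dx\,dy.\tag{F.3}$$

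Choose $\eta_0$ so that Lemma F.1 gives a separation of at least $3\eta_0$ in all three constructions below. A successful procedure then distinguishes the two costs with error probabilities at most $1/4$. The two laws of the sample must be at total variation distance at least $1/2$, and therefore
$$n\ge\frac1{4\,\mathrm H^2(\pi',\tilde\pi')}.\tag{F.4}$$

**Feature costs.** The map $(a_j,\lambda_j)_{j\le\ell}\mapsto(\sum_ja_j\lambda_j^i)_{0\le i<2\ell}$ has an invertible Jacobian at the base point, a confluent Vandermonde matrix. So there is a smooth curve of parameters, indexed by $\gamma$, along which the last moment increases by $\gamma$ and the others stay fixed. Let $h_\gamma$ be the corresponding function in (F.1). Its derivatives at $0$ agree with those of $h$ up to order $2\ell$.

The function $\partial_\gamma h_\gamma''|_{\gamma=0}$ has the form $\sum_j(b_j+b_j's)e^{js}$, and it equals $s^{2\ell-1}/(2\ell-1)!+O(s^{2\ell})$ near $0$. A nonzero function of this form has at most $2\ell-1$ real zeros, counted with multiplicity, by repeated use of Rolle's theorem. It is therefore positive for $s>0$.

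Take $\gamma=\sqrt\varepsilon$, $k=h_\gamma-h$ and $\tilde c=c+k(x_1-y_1)\in\mathcal F_\ell$. Lemma F.1 applies, and
$$|k(s)|+|s\,k'(s)|\lesssim\sqrt\varepsilon\,|s|^{2\ell+1}\qquad(|s|\le1).\tag{F.5}$$
By (F.3), $\mathrm H^2(\pi',\tilde\pi')\lesssim\varepsilon^{2\ell}$. This proves Theorem 5.2(iii) and $n^\star(\mathcal F_\ell)\gtrsim\varepsilon^{-2\ell}$.

**Analytic costs.** For an integer $M\ge4$, consider the polynomial
$$\chi(s)=\sum_{j\ge M}\binom{32M}{j}s^{2j}(1-s^2)^{32M-j}.$$
On $[-1,1]$ it is a binomial tail probability, so $0\le\chi(s)\le\min\{1,2^{32M}s^{2M}\}$. Monotonicity and Chebyshev's inequality give $\chi\ge1/2$ on $[\frac14,1]$. For complex $|s|\le3$ we have $|\chi(s)|\le19^{32M}$.

Let $M\asymp\log(1/\varepsilon)$ be the largest integer with $19^{32M}\sqrt\varepsilon\le1$. Define $k''=\sqrt\varepsilon\,\chi$ with $k(0)=k'(0)=0$, and put $\tilde c=c+k(x_1-y_1)$. By Cauchy's estimates $\tilde c\in\mathcal A$, and Lemma F.1 applies. Gaussian moment bounds in (F.3) give
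$$\mathrm H^2(\pi',\tilde\pi')\lesssim\varepsilon^{-2}(CM\varepsilon)^{2M}\le e^{-\theta\log^2(1/\varepsilon)}.$$

**Gevrey costs.** Choose cutoffs $\chi_1,\chi_2$ of Gevrey order two. Let $\chi_1$ equal $0$ on $[0,\frac23]$ and $1$ on $[\frac34,1]$. Let $\chi_2$ equal $1$ on $[0,\frac12]$ and $0$ on $[\frac7{12},1]$. Put
$$\tilde c=c-\sqrt\varepsilon\,\chi_1(x_1)\chi_2(y_1)\,x_1y_1\in\mathcal G.$$
Lemma F.1 applies with $k(s)=\sqrt\varepsilon\,s^2/2$. The two costs coincide when $x_1-y_1\le1/12$, so (F.3) gives $\mathrm H^2(\pi',\tilde\pi')\le e^{-\theta/\varepsilon}$.

With (F.4), the last two constructions prove the lower bounds for $\mathcal A$ and $\mathcal G$.

### F.3 Hiding the Cost in the Marginals

It remains to show that $n=\lfloor\varepsilon^{-\ell-d/4}(\log\frac1\varepsilon)^{-\ell-1-d/4}\rfloor$ pairs do not suffice for $\mathcal F_\ell$. We keep the pair $c,\tilde c$ from (F.5). We construct random references with cost $c$ whose average imitates $\tilde q$.

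**Construction.** Put $\Delta=A\sqrt{\varepsilon\log(1/\varepsilon)}$ for a large constant $A$, and $\kappa=e^{-k/\varepsilon}-1$. Then $\tilde q=q\,(1+\kappa(x_1-y_1))$. By (F.5), on $[-\Delta,\Delta]$,
$$|\kappa|+\Delta|\kappa'|\lesssim\tau:=\varepsilon^\ell(\log\tfrac1\varepsilon)^{\ell+1/2}.$$
Extend $\kappa$ from this interval by reflection to a $4\Delta$-periodic function. By Parseval's identity and Cauchy–Schwarz, its Fourier coefficients have absolute sum $O(\tau)$. Hence there are a number $0<\tau'\lesssim\tau$ and a random pair $(\omega,\phi)$ such that $\kappa(s)=\tau'\,\mathbb E\cos(\omega s+\phi)$ for $|s|\le\Delta$.

Partition $\mathcal X$ into equal cubes $Q_j$ of side between $\Delta$ and $2\Delta$. Let $Q_j^+$ be the union of $Q_j$ and the cubes touching it. Take independent copies $(\omega_j,\phi_j)$ and independent uniform phases $\vartheta_j$, and set
$$\alpha(x)=\sqrt{2\tau'}\sum_j\mathbf 1_{Q_j}(x)\cos(\omega_jx_1+\phi_j+\vartheta_j),\qquad\beta(y)=\sqrt{2\tau'}\sum_j\mathbf 1_{Q_j^+}(y)\cos(\omega_jy_1+\vartheta_j).$$
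Both functions are centred and of size $O(\sqrt\tau)$. For every realization, $q_{\alpha\beta}=q\,(1+\alpha(x))(1+\beta(y))$ normalizes to a regular reference with cost $c$. On the strip $S=\{|x-y|_\infty\le\Delta\}$ we have $\mathbb E[\alpha(x)\beta(y)]=\kappa(x_1-y_1)$. Consequently, on $S$,
$$\mathbb E\,q_{\alpha\beta}=\tilde q,\qquad|q_{\alpha\beta}-\tilde q|\lesssim\sqrt\tau\,\tilde q.$$

**Comparison.** Consider Poisson processes with intensities $n'q_{\alpha\beta}$ and $n'\tilde q$, where $n'=Cn$ makes both total masses at least $2n$. If $A$ is large, then with probability tending to one neither process has a point outside $S$. On $S$, the likelihood ratio of the first process, averaged over $(\alpha,\beta)$, with respect to the second has second moment
$$\mathbb E\exp\Big(\sum_jZ_j\Big),\qquad Z_j=n'\int_{S\cap(Q_j\times\mathcal X)}\frac{(q_{\alpha\beta}-\tilde q)(q_{\alpha'\beta'}-\tilde q)}{\tilde q},$$
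where $(\alpha',\beta')$ is an independent copy of $(\alpha,\beta)$.

Each $Z_j$ is centred and satisfies $|Z_j|\lesssim n\tau\Delta^d$. It depends only on variables whose grid indices are within sup-distance two of $j$. Reducing the indices modulo five splits the $Z_j$ into $5^d$ families, each consisting of independent variables. Hölder's inequality and Hoeffding's lemma bound the second moment by
$$\exp\big(Cn^2\tau^2\Delta^d\big)\le\exp\big(C/\log\tfrac1\varepsilon\big)\longrightarrow1.$$
The total variation distance between the two processes thus tends to zero.

With probability tending to one, each process has at least $n$ points. Choosing $n$ of them at random then gives an independent sample from the normalized intensity. So no test based on $n$ pairs can have error at most $1/4$ under all these references. Their target plans are $\pi_0$ and $\pi_1$ respectively, which are $3\eta_0$ apart. This completes the proof of Theorem 5.4. ∎

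## G Dependence on the Dimension

*Proof of Theorem 5.5.* Let $P$ denote a quantity of the form $(2dL)^{C_\ell}$, which may change from line to line. Here $O(\cdot)$ hides a factor $P$. The matrices below have at most $(d+1)^{\ell+1}$ rows and columns. Write $\mathrm H=\mathrm H(\pi',\tilde\pi')$ and
$$E(x,y)=\big(\partial_x^\alpha\partial_y^\beta\delta(x,y)\big)_{1\le|\alpha|\le\ell+1,\ 1\le|\beta|\le\ell}.$$

**Step 1: derivatives along the reference.** Translate so that $[0,1/L]^d\subset\mathcal X$. By (3.2), $\log p$ is $P/\varepsilon$-Lipschitz. Let $0<t\le\varepsilon/P$ and $Z\sim\pi'$. For each $\xi\in[0,1/L]^{2d}$, the point $Z_\xi=(1-t)Z+t\xi$ lies in $\mathcal X^2$ and has density at most $2p$.

Approximate an entry of $E(Z)$ by the corresponding forward difference quotient at $(1-t)Z$, with step $t/((\ell+1)L)$. The error is $O(t)$. The quotient involves at most $2^{2\ell+1}$ points $Z_\xi$, and it annihilates additive functions.

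Let $U$ be as in Lemma B.2. If $|U|\le1$ at all these points, the quotient is $O(t^{-2\ell-1}\sum_\xi|U(Z_\xi)|)$. Otherwise we use $|E|\le P$. Inequality (B.3) holds with an absolute constant, so
$$\mathbb E_{\pi'}|E|^2\le P\big(t^2+t^{-4\ell-2}\,\mathrm H^2\big).$$
Take $t=\mathrm H^{1/(2\ell+2)}$. If $t>\varepsilon/P$, the theorem is trivial. If $t=0$, then $\delta$ is additive and there is nothing to prove. In the remaining case, $\mathbb E_{\pi'}|E|^2\le Pt^2$.

**Step 2: one global matrix.** Write $A=\mathcal D\Phi(x)$, $\tilde A=\mathcal D\tilde\Phi(x)$ and $M=(\mathcal D\Psi(y)^\dagger\,\mathcal D\tilde\Psi(y))^\top$. Multiplying $E$ on the right by $(\mathcal D\Psi(y)^\dagger)^\top$ gives
$$A=\tilde AM+O(|E|),\qquad\partial_iA=(\partial_i\tilde A)M+O(|E|).$$
The matrix $G(x)=\tilde A^\dagger A$ therefore equals $M+O(|E|)$. Since $\tilde A^\dagger\tilde A$ is the identity,
$$\partial_iG=(\partial_i\tilde A^\dagger)A+\tilde A^\dagger\partial_iA=\partial_i(\tilde A^\dagger\tilde A)\,M+O(|E|)=O(|E|).$$
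This holds for every $(x,y)$. Integrate under $\pi'$ and apply the Poincaré inequality. For $G_0=\mathbb E_{\mu'}G$, we obtain $\mathbb E_{\mu'}|G-G_0|^2\le Pt^2$.

**Step 3: the target plan.** Put $u=\Phi-G_0^\top\tilde\Phi$ and $v=G_0\Psi-\tilde\Psi$, so that $\delta=u\cdot\Psi+\tilde\Phi\cdot v$. Then
$$|\mathcal Du(x)|=|A-\tilde AG_0|\le P\big(|E|+|G(x)-G_0|\big).$$
The matrix $\mathcal Du\,(\mathcal D\Psi)^\top+\tilde A\,(\mathcal Dv)^\top$ is a submatrix of $E$, so $|\mathcal Dv(y)|\le P(|E|+|\mathcal Du(x)|)$. Integrating and applying the Poincaré inequality again gives $\mathrm{Var}_{\mu'}(u)+\mathrm{Var}_{\nu'}(v)\le Pt^2$.

Centre $u$ and $v$, which changes $\delta$ by an additive function. Every coupling $\pi$ of $(\mu,\nu)$ then satisfies $\int\delta^2d\pi\le P\Lambda t^2$. Lemma D.1 concludes the proof. ∎
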